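# The Shrinkage-Delinkage Trade-off Beyond Gaussians: Reverse KL Controls Forward KL for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference minimizes the reverse divergence $\mathrm{KL}(q\|p)$, which charges $q$ little for ignoring parts of the target $p$. The resulting uncertainty deficit is well understood for Gaussian targets. We analyze it for all log-concave targets, with no assumption on smoothness, conditioning or dimension. Suppose that a Gaussian $q$ achieves $\mathrm{KL}(q\|p)=D$. We prove that the *forward* divergence from $p$ to its moment-matched Gaussian is at most $cD$, where $c$ is a universal constant. The same guarantee holds for $q$ itself once its covariance is enlarged by a matrix of rank at most $17D$. Both bounds have the optimal order in $D$. It follows that the shrinkage-delinkage formula of Margossian and Saul gives the entropy gap of every log-concave target to within $cD$. We also show that the Gaussian formula for the variational variances is accurate on average when $D=o(\sqrt n)$, and that this threshold is sharp. The key step is a dimension-free inequality: the squared Stein discrepancy of a standardized log-concave density is at most 22 times its KL divergence to the standard Gaussian.

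## 1 Introduction

Variational inference (VI) replaces a target density $p$ on $\mathbb R^n$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|p)$. In factorized Gaussian VI (FG-VI), the family consists of Gaussians with diagonal covariance. This objective is chosen for convenience. A user who wants $q$ to cover the mass of $p$ would prefer the forward divergence $\mathrm{KL}(p\|q)$, which requires expectations under $p$.

Margossian and Saul (2023) described the consequences when $p$ is Gaussian. The entropy gap $\mathcal H(p)-\mathcal H(q)$ is then the difference between a *shrinkage* term, which measures lost variance, and a *delinkage* term, which measures ignored correlation. In their equicorrelated example, every variance shrinks by a constant factor while $\mathrm{KL}(q\|p)=O(\log n)$. They asked whether the trade-off persists for non-Gaussian targets, how the variational variances then compare with their Gaussian formula, and what happens for diagonal plus low-rank covariances.

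For a non-Gaussian target, the entropy gap has a third term. It equals $\mathrm{KL}(p\|p_G)$, where $p_G$ is the Gaussian with the mean and covariance of $p$. This is a forward divergence, and it depends on the regions that VI is free to ignore. The first question thus leads to a more basic one: does a good fit in reverse KL imply anything about the fit in forward KL?

We answer with two inequalities, which hold for every log-concave $p$ and every Gaussian $q=\mathcal N(\nu,\Psi)$. The first is

$$\mathrm{KL}(p\|p_G)\le c\,\mathrm{KL}(q\|p), \tag{1}$$

where $c$ is a universal constant. The second states that for some matrix $\Lambda\succeq0$,

$$\mathrm{KL}\big(p\,\|\,\mathcal N(\nu,\Psi+\Lambda)\big)\le c\,\mathrm{KL}(q\|p),\qquad \operatorname{rank}\Lambda\le17\,\mathrm{KL}(q\|p). \tag{2}$$

The uncertainty deficit can therefore be repaired in a number of directions proportional to the divergence that VI minimizes, whatever the dimension. If $\mathrm{KL}(q\|p)<1/17$, no repair is needed, and $\mathrm{KL}(p\|q)\le c\,\mathrm{KL}(q\|p)$. We prove stronger statements than these. The right sides can be lowered to multiples of the Rényi divergence of order $1/2$, and eq. (1) extends to non-Gaussian $q$.

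Several earlier studies are relevant. Huggins et al. (2020) show that a small reverse divergence does not control moments for general targets. Positive results for VI have used large samples (Katsevich and Rigollet, 2024) or strong log-concavity (Lacker et al., 2024). Margossian et al. (2025) compare the reverse and forward solutions for Gaussian targets.

The closest results to eq. (1) come from convex geometry. The slicing theorem of Klartag and Lehec (2025) is equivalent to $\mathrm{KL}(p\|p_G)=O(n)$ (Bobkov and Madiman, 2011). Eq. (1) replaces $n$ by the divergence, and our proof applies slicing only to a marginal of dimension $O(\mathrm{KL}(q\|p))$. Meckes and Meckes (2014) bound $\mathrm{KL}(p\|p_G)$ in terms of total variation, with factors that grow with $n$. We remove those factors.

Our proof uses the Stein kernel of Fathi (2019). Chen and Klartag (2026) bounded its squared distance from the identity by $n$, and Letwin (2026) extended their estimate to general covariances. We adapt their third-derivative calculation to arbitrary spectral functions and obtain a bound in which $n$ does not appear. Poincaré inequalities for the spectra of transport maps were studied earlier by Klartag and Kolesnikov (2015).

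## 2 Preliminaries

Throughout, $p$ and $q$ are log-concave densities on $\mathbb R^n$, with means $\mu,\nu$ and covariances $\Sigma,\Psi$. We assume that $q$ is Gaussian or factorized only where stated. For matrices, $|\cdot|$ is the determinant and $\|\cdot\|$ is the Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues.

The *negentropy* of $p$ is $J(p)=\frac12\log|2\pi e\Sigma|-\mathcal H(p)=\mathrm{KL}(p\|p_G)$. For every Gaussian $g$, the function $\log(p_G/g)$ is quadratic, so

$$\mathrm{KL}(p\|g)=J(p)+\mathrm{KL}(p_G\|g). \tag{3}$$

We use three divergences, which are ordered by Jensen's inequality:

$$B=-2\log\int\sqrt{pq}\ \ \le\ \ d=\min\{\mathrm{KL}(q\|p),\mathrm{KL}(p\|q)\}\ \ \le\ \ D=\mathrm{KL}(q\|p). \tag{4}$$

In each proof we may assume that the divergence in the bound is finite.

Let $s_1,\dots,s_n$ be the square roots of the eigenvalues of $\Sigma^{-1}\Psi$. A value $s_i<1$ marks a direction in which $q$ is too narrow. By the definition of $J$,

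$$\mathcal H(p)-\mathcal H(q)=-\sum_i\log s_i-J(p)+J(q). \tag{5}$$

The negentropies, the divergences and the $s_i$ are affine invariants. Given any weights $a_i>0$, we can choose affine coordinates in which

$$\mu=0,\qquad\Sigma=\operatorname{diag}(a_i),\qquad\Psi=\operatorname{diag}(a_is_i^2). \tag{6}$$

Call a density *regular* if it equals $e^{-V}$ on a bounded open ellipsoid $K$ and vanishes elsewhere, with $V$ smooth and convex on $\mathbb R^n$. A *regular pair* consists of two such densities on the same ellipsoid. Appendix A shows that our bounds on moments and entropies pass from regular pairs to all log-concave pairs.

We rely on four known results.

- **Slicing** (Klartag and Lehec, 2025, in the form of Bobkov and Madiman, 2011). There is a universal $\kappa$ such that $J(p)\le\kappa n$ for every log-concave $p$ on $\mathbb R^n$.
- **Optimal transport** (Brenier, 1991; Caffarelli, 1996). For a regular pair, some $C^1$ diffeomorphism $T$ of $\overline K$ carries $p$ to $q$ and has a symmetric, positive definite Jacobian $\nabla T$.
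- **Moment measures** (Cordero-Erausquin and Klartag, 2015; Klartag, 2014). If $p$ is regular with mean zero, there is a unique smooth convex $\varphi$ on $\mathbb R^n$ such that $\rho=e^{-\varphi}$ is a density with mean zero and $\nabla\varphi$ carries $\rho$ to $p$. The map $\nabla\varphi:\mathbb R^n\to K$ is a diffeomorphism, and $M=\nabla^2\varphi$ is positive definite and bounded.
- **Two inequalities for $\rho$.** For bounded smooth $u$, we have $\operatorname{Var}_\rho(u)\le\mathbb E_\rho\Gamma(u)$, where $\Gamma(u)=\nabla u^\top M^{-1}\nabla u$ (Brascamp and Lieb, 1976). The Legendre transform of $\varphi$ satisfies the functional Santaló inequality $\int e^{-\varphi^*}\le(2\pi)^n$ (Artstein-Avidan et al., 2004).

Following Fathi (2019), define the *Stein kernel* $\tau=M\circ(\nabla\varphi)^{-1}$. Integration by parts under $\rho$ shows that every vector field $v\in C^1(\overline K)$ satisfies

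$$\mathbb E_p[z^\top v(z)]=\mathbb E_p\operatorname{tr}(\tau\nabla v). \tag{7}$$

In particular $\mathbb E_p\tau=\Sigma$. A linear change of variables $z\mapsto Az$ replaces $\varphi(x)$ by $\varphi(A^\top x)$ plus a constant, and hence replaces $\tau$ by $A\tau A^\top$.

Finally, for $t>0$ define

$$F(t)=t-1-\log t,\qquad\ell(t)=F(\min\{t,1/t\})=\min\{F(t),F(1/t)\}.$$

The power series of the logarithm gives $F(t)\ge\frac12(1-t)^2$ on $(0,1]$ and $F(t)\le(1-t)^2$ on $[\frac12,1]$.

Our first proposition describes the changes in entropy and in covariance through a single matrix field.

**Proposition 2.1.** *Let $(p,q)$ be regular with $\mu=0$. There is a symmetric matrix field $\Theta(z)$, with eigenvalues in $(-1,1)$, such that*

$$\mathbb E_p\|\Theta\|^2\le2d, \tag{8}$$

$$\big|\mathcal H(q)-\mathcal H(p)-\mathbb E_p\operatorname{tr}\Theta\big|\le d, \tag{9}$$

$$\sum_i\Big(\sqrt{\Sigma_{ii}\Psi_{ii}}-\Sigma_{ii}\Big)\ge\mathbb E_p\operatorname{tr}(\tau\Theta). \tag{10}$$

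*Proof.* We start with a standard transport estimate (see Cordero-Erausquin, 2017). Write $p=e^{-V}$ on $K$. The change of variables $p=q(T)\,|\nabla T|$ gives

$$\mathcal H(q)-\mathcal H(p)=\mathbb E_p\log|\nabla T|,\qquad D=\mathbb E_p\big[V(T)-V-\log|\nabla T|\big].$$

On $\partial K$, the field $T(z)-z$ has a nonpositive outward component. Convexity of $V$ and the divergence theorem therefore give

$$\mathbb E_p[V(T)-V]\ge\mathbb E_p[\nabla V^\top(T-z)]\ge\mathbb E_p\operatorname{tr}(\nabla T-I).$$

Hence

$$\mathbb E_p\operatorname{tr}F(\nabla T)\le D. \tag{11}$$

The same argument for $T^{-1}$ gives $\mathbb E_p\operatorname{tr}F((\nabla T)^{-1})\le\mathrm{KL}(p\|q)$. Thus $\mathbb E_p\operatorname{tr}\ell(\nabla T)\le d$.

Let $\theta(t)=t-1$ for $t\le1$ and $\theta(t)=1-1/t$ for $t\ge1$, and set $\Theta=\theta(\nabla T)$. Then

$$\theta(t)^2\le2\ell(t),\qquad|\log t-\theta(t)|=\ell(t),\qquad\theta(t)\le t-1.$$

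The first two relations prove eqs. (8) and (9). By Cauchy–Schwarz, eq. (7), the third relation and $\tau\succeq0$,

$$\sum_i\sqrt{\Sigma_{ii}\Psi_{ii}}\ \ge\ \mathbb E_p[z^\top T(z)]=\mathbb E_p\operatorname{tr}(\tau\nabla T)\ \ge\ \operatorname{tr}\Sigma+\mathbb E_p\operatorname{tr}(\tau\Theta).\qquad\square$$

Two entropy bounds follow for all log-concave pairs:

$$|\mathcal H(p)-\mathcal H(q)|\le d+\min\{n,\sqrt{2nd}\}, \tag{12}$$

$$n\,F\big(e^{(\mathcal H(q)-\mathcal H(p))/n}\big)\le D. \tag{13}$$

The first comes from eqs. (8) and (9). The second comes from eq. (11) and the convexity of $u\mapsto F(e^u)$.

The proposition also suggests how to remove the dimension. Estimated separately, $\operatorname{tr}\Theta$ and $\operatorname{tr}(\tau\Theta)$ each contribute a term of order $\sqrt{nd}$. The negentropy depends only on their difference, so we need a bound on $\tau-I$ that is free of $n$.

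## 3 Bounds on the Stein Kernel

In this section $p=e^{-V}$ is regular with mean zero.

### 3.1 A spectral variance inequality

**Lemma 3.1.** *Let $g:\mathbb R\to\mathbb R$ be smooth, and let $w(\lambda)=\int_0^\lambda t\,g'(t)^2\,dt$. Then*

$$\mathbb E_p\|g(\tau)\|^2-\|\mathbb E_p\,g(\tau)\|^2\le\mathbb E_p\operatorname{tr}w(\tau). \tag{14}$$

*Proof.* The law of $\tau$ under $p$ is the law of $M$ under $\rho$. Define

$$\mathcal Lu=\operatorname{tr}(M^{-1}\nabla^2u)-\nabla V(\nabla\varphi)^\top\nabla u.$$

This operator satisfies $\mathbb E_\rho[v\,\mathcal Lu]=-\mathbb E_\rho[\nabla v^\top M^{-1}\nabla u]$ whenever $u$ or $v$ has compact support (Klartag, 2014). Differentiating the transport equation $\log|M|=V(\nabla\varphi)-\varphi$ twice gives, entrywise,

$$\mathcal LM=-M+M\,\nabla^2V(\nabla\varphi)\,M+Q,\qquad Q_{ij}=\operatorname{tr}\big(M^{-1}(\partial_iM)M^{-1}(\partial_jM)\big). \tag{15}$$

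This identity is Lemma 3.1 of Chen and Klartag (2026).

Let $h(\lambda)=w(\lambda)/\lambda$, which is smooth and nonnegative on $[0,\infty)$. Choose $f$ with $f'=h$ and set $u=\operatorname{tr}f(M)$, a bounded smooth function. Fix a point and rotate coordinates so that $M=\operatorname{diag}(\lambda_i)$ there.

Write $h[a,b]=(h(a)-h(b))/(a-b)$, with $h[a,a]=h'(a)$, and let $\varphi_{ijk}$ denote third derivatives. The derivative of a matrix function is $\partial_k\,h(M)_{ij}=h[\lambda_i,\lambda_j]\,\varphi_{ijk}$ (Bhatia, 1997, Chapter V). Since $\partial_ku=\operatorname{tr}(h(M)\,\partial_kM)$, we get

$$\mathcal Lu=\operatorname{tr}\big(h(M)\,\mathcal LM\big)+\sum_{i,j,k}\frac{\varphi_{ijk}^2}{\lambda_k}\,h[\lambda_i,\lambda_j].$$

Substitute eq. (15). The term containing $\nabla^2V$ is nonnegative because $h\ge0$. Also $Q_{ii}=\sum_{j,k}\varphi_{ijk}^2/(\lambda_j\lambda_k)$. Symmetrizing in $i$ and $j$ gives

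$$\mathcal Lu+\operatorname{tr}w(M)\ge\sum_{i,j,k}\frac{\varphi_{ijk}^2}{\lambda_k}\,m(\lambda_i,\lambda_j),$$

where

$$m(a,b)=h[a,b]+\frac{w(a)+w(b)}{2ab}=\frac12\Big(\frac1a+\frac1b\Big)\,w[a,b].$$

For $a>b$, Cauchy–Schwarz and the convexity of $1/t$ yield

$$g[a,b]^2\le w[a,b]\cdot\frac1{a-b}\int_b^a\frac{dt}t\le m(a,b).$$

The bound $g[a,b]^2\le m(a,b)$ extends to all $a,b>0$ by symmetry and continuity. We have thus shown the rotation-invariant inequality

$$\sum_{i,j}\Gamma\big(g(M)_{ij}\big)\le\mathcal Lu+\operatorname{tr}w(M). \tag{16}$$

Appendix B constructs compactly supported cutoffs $0\le\chi_R\le1$ with $\chi_R\to1$ and $\mathbb E_\rho|\mathcal L\chi_R|\to0$. Since $u$ is bounded, $\mathbb E_\rho[\chi_R\,\mathcal Lu]=\mathbb E_\rho[u\,\mathcal L\chi_R]\to0$. Multiply eq. (16) by $\chi_R$, integrate and apply Fatou's lemma. This gives

$$\sum_{i,j}\mathbb E_\rho\Gamma\big(g(M)_{ij}\big)\le\mathbb E_\rho\operatorname{tr}w(M).$$

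The Brascamp–Lieb inequality, applied to each entry of $g(M)$, finishes the proof. $\square$

The choice $g(\lambda)=\lambda$ recovers the estimate of Chen and Klartag (2026) and Letwin (2026):

$$\mathbb E_p\|\tau\|^2\le2\|\Sigma\|^2. \tag{17}$$

### 3.2 A bound from the negentropy

We now choose $g$ to isolate the large eigenvalues of $\tau$. The remaining eigenvalues will be controlled by the entropy.

**Theorem 3.2 (Stein discrepancy).** *If $\Sigma=I$, then* $\ \mathbb E_p\|\tau-I\|^2\le22\,J(p)$.

*Proof.* Take $g(\lambda)=(\lambda-2)_+$, for which $w=\frac12g^2+2g$. Eq. (14) extends to this $g$ by mollification, because $\tau$ is bounded. Since $0\preceq\mathbb E_p\,g(\tau)\preceq\mathbb E_p\tau=I$, we have $\|\mathbb E_p\,g(\tau)\|^2\le\mathbb E_p\operatorname{tr}g(\tau)$. Eq. (14) therefore gives

$$\mathbb E_p\operatorname{tr}\big[g(\tau)^2-6g(\tau)\big]\le0.$$

Next, for every $\lambda>0$,

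$$(\lambda-1)^2\le11F(\lambda)+g(\lambda)^2-6g(\lambda).$$

For $\lambda\le2$ this holds because $F''\ge\frac14$ there. For $\lambda\ge2$ it reads $8\lambda-15\le11F(\lambda)$, which follows from the tangent bound $F(\lambda)\ge\frac34\lambda-\log4$. Combining the last two displays,

$$\mathbb E_p\|\tau-I\|^2\le11\,\mathbb E_p\operatorname{tr}F(\tau)=-11\,\mathbb E_\rho\log|M|=11\big(\mathcal H(\rho)-\mathcal H(p)\big). \tag{18}$$

We bound $\mathcal H(\rho)$ by the entropic form of the Santaló inequality (cf. Fathi, 2018). Integration by parts gives $\mathbb E_p\varphi^*=\mathbb E_\rho[x^\top\nabla\varphi-\varphi]=n-\mathcal H(\rho)$. By Gibbs' inequality,

$$\mathcal H(p)\le\mathbb E_p\varphi^*+\log\int e^{-\varphi^*}\le n\log(2\pi e)-\mathcal H(\rho).$$

Thus $\mathcal H(\rho)-\mathcal H(p)\le n\log(2\pi e)-2\mathcal H(p)=2J(p)$. Substitute this into eq. (18). $\square$

## 4 The Trade-off for Log-Concave Targets

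### 4.1 Fundamental inequalities

Fix the universal constants

$$c_0=13+16\kappa,\qquad c_1=\sqrt{11}+\sqrt{15+c_0},\qquad c=2c_1^2+64c_0+9.$$

To pass from $d$ to the smaller divergence $B$, we use the log-concave density $r\propto\sqrt{pq}$. Direct substitution shows that

$$\mathrm{KL}(r\|p)+\mathrm{KL}(r\|q)=B. \tag{19}$$

We first compare the two covariance matrices.

**Proposition 4.1.** *For log-concave $p$ and $q$,*

$$\sum_i(1-s_i)_+^2\le4d,\qquad\sum_{i:\,s_i<1}\ell(s_i)\le c_0d. \tag{20}$$

*Both bounds also hold with $1/s_i$ in place of $s_i$. Moreover, $\sum_i\ell(s_i)\le4c_0B$.*

*Proof.* Eqs. (8), (10) and (17), with Cauchy–Schwarz, give

$$\sum_i\Big(\Sigma_{ii}-\sqrt{\Sigma_{ii}\Psi_{ii}}\Big)\le2\|\Sigma\|\sqrt d. \tag{21}$$

By Appendix A, this holds for every log-concave pair. In the coordinates of eq. (6), it reads $\sum_ia_i(1-s_i)\le2(d\sum_ia_i^2)^{1/2}$. Letting $a_i\to(1-s_i)_+$ proves the first bound.

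Let $E=\{i:s_i\le\frac12\}$. By the first bound, $E$ has $k\le16d$ elements. Apply eqs. (5) and (12) to the marginals $p_E$ and $q_E$ on these coordinates. Marginalization preserves log-concavity and does not increase $d$, so

$$\sum_{i\in E}\log\frac1{s_i}\le\mathcal H(p_E)-\mathcal H(q_E)+J(p_E)\le d+k+\kappa k.$$

Hence $\sum_{i\in E}\ell(s_i)\le d+(\kappa+\frac12)k\le(9+16\kappa)d$. For $\frac12<s_i<1$ we have $\ell(s_i)\le(1-s_i)^2$, so these indices contribute at most $4d$. This proves the second bound. Exchanging $p$ and $q$ replaces each $s_i$ by $1/s_i$.

For the last claim, let $\omega(u)=\ell(e^u)=|u|-1+e^{-|u|}$. Since $\omega''(u)=e^{-|u|}$, the function $\omega$ is convex and satisfies $\omega(2u)\le4\omega(u)$. Thus $\omega(u+v)\le2\omega(u)+2\omega(v)$.

Let $\Omega$ be the covariance of $r$. The $s_i$ are the singular values of $(\Sigma^{-1/2}\Omega^{1/2})(\Omega^{-1/2}\Psi^{1/2})$. Let $s_i'$ and $s_i''$ be the singular values of the two factors, in decreasing order. By Horn's inequality (Bhatia, 1997), $(\log s_i)$ is majorized by $(\log s_i'+\log s_i'')$. Therefore

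$$\sum_i\ell(s_i)\le2\sum_i\ell(s_i')+2\sum_i\ell(s_i'')\le4c_0\big(\mathrm{KL}(r\|p)+\mathrm{KL}(r\|q)\big)=4c_0B.\qquad\square$$

We can now prove the main result.

**Theorem 4.2 (Stability of the negentropy).** *For log-concave $p$ and $q$ in any dimension,*

$$\Big|\sqrt{J(p)}-\sqrt{J(q)}\Big|\le c_1\sqrt{2B}. \tag{22}$$

*In particular, if $q$ is Gaussian, then $\mathrm{KL}(p\|p_G)\le cB\le c\,\mathrm{KL}(q\|p)$.*

*Proof.* First let the pair be regular. Use the coordinates of eq. (6) with $a_i=\min\{1,1/s_i\}$. Then $\tau=\Sigma^{1/2}\tau_0\Sigma^{1/2}$, where $\tau_0$ is the kernel of the standardized target. We have $\Sigma\preceq I$, and $\|\Sigma-I\|^2\le4d$ by Proposition 4.1. Theorem 3.2 now gives

$$\big(\mathbb E_p\|\tau-I\|^2\big)^{1/2}\le\big(\mathbb E_p\|\tau_0-I\|^2\big)^{1/2}+\|\Sigma-I\|\le\sqrt{22J(p)}+2\sqrt d. \tag{23}$$

If $s_i\ge1$, then $\log s_i\ge a_i(s_i-1)$. If $s_i<1$, then $\log s_i=a_i(s_i-1)-\ell(s_i)$. Summing over $i$ and using eqs. (10) and (20),

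$$\sum_i\log s_i\ge\mathbb E_p\operatorname{tr}(\tau\Theta)-c_0d.$$

Combine this with eqs. (5) and (9), and then apply Cauchy–Schwarz with eqs. (8) and (23):

$$\begin{aligned}J(p)-J(q)&\le\mathbb E_p\operatorname{tr}\big[(I-\tau)\Theta\big]+(1+c_0)d\\&\le2\sqrt{11\,J(p)\,d}+(4+c_0)d.\end{aligned}$$

Completing the square gives $(\sqrt{J(p)}-\sqrt{11d})^2\le J(q)+(15+c_0)d$. Since $d$ is symmetric in $p$ and $q$, it follows that

$$\Big|\sqrt{J(p)}-\sqrt{J(q)}\Big|\le c_1\sqrt d.$$

By Appendix A, this holds for all log-concave pairs. Apply it to $(p,r)$ and to $(r,q)$, add the results, and use eq. (19). $\square$

**Remark 4.3.** Taking $q=p_G$ gives $B\le J(p)\le cB$. The bound on $J(p)$ is therefore attained, up to the constant, by *every* log-concave target. Since $\int\sqrt{pq}\ge1-\mathrm{TV}(p,q)$, we also obtain a reverse Pinsker inequality that is free of the dimension:

$$\mathrm{KL}(p\|p_G)\le2c\,\log\frac1{1-\mathrm{TV}(p,p_G)}.$$

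Theorem 4.2 shows that some Gaussian covers the mass of $p$. The next theorem finds one that differs from $q$ in few directions.

**Theorem 4.4 (Low-rank repair).** *Let $p$ be log-concave and let $q=\mathcal N(\nu,\Psi)$. There is a matrix $\Lambda\succeq0$ such that*

$$\operatorname{rank}\Lambda\le\min\{17D,\,cB\},\qquad\mathrm{KL}\big(p\,\|\,\mathcal N(\nu,\Psi+\Lambda)\big)\le cB.$$

*Proof.* Work in the coordinates of eq. (6). Form $\tilde\Psi$ from $\Psi$ by replacing $\Psi_{ii}$ with $\Sigma_{ii}$ whenever $s_i\le\frac12$. Then $\Psi\preceq\tilde\Psi$ and $\Sigma\preceq4\tilde\Psi$. By Proposition 4.1, the number of changed entries is at most $16D$, and also at most $4c_0B/\ell(\frac12)\le21c_0B$.

For $s>\frac12$ we have $F(s^{-2})\le32\,\ell(s)$. Indeed, as functions of $u=-\log s<\log2$, both sides vanish with their first derivatives at zero, and their second derivatives satisfy $4e^{2u}\le32e^{-|u|}$. Hence

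$$\mathrm{KL}\big(p_G\,\|\,\mathcal N(\mu,\tilde\Psi)\big)=\frac12\sum_{s_i>1/2}F(s_i^{-2})\le64c_0B. \tag{24}$$

It remains to account for the mean. Put $\delta=\mu-\nu$ and $m^2=\delta^\top\tilde\Psi^{-1}\delta$, and suppose $m>0$. The function $f(z)=\delta^\top\tilde\Psi^{-1}z/m$ satisfies

$$\mathbb E_pf-\mathbb E_qf=m,\qquad\operatorname{Var}_pf\le4,\qquad\operatorname{Var}_qf\le1.$$

With $\beta=\int\sqrt{pq}=e^{-B/2}$, Cauchy–Schwarz gives

$$m\beta=\int(f-\mathbb E_qf)\sqrt q\,(\sqrt p-\beta\sqrt q)-\int(f-\mathbb E_pf)\sqrt p\,(\sqrt q-\beta\sqrt p)\le3\sqrt{1-\beta^2}.$$

Thus $m^2\le9(e^B-1)$.

If $B\le1$, take $\Lambda=\tilde\Psi-\Psi$. Moving the mean from $\mu$ to $\nu$ increases the divergence in eq. (24) by $m^2/2\le9B$.

If $B>1$, take $\Lambda=\tilde\Psi-\Psi+\delta\delta^\top$. The rank grows by at most $1<B\le D$. In the formula for the divergence between Gaussians, the trace term does not increase. The divergence therefore grows by at most

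$$\frac12\Big[\frac{m^2}{1+m^2}+\log(1+m^2)\Big]\le\log(1+m^2)\le9B.$$

In both cases, eq. (3) and Theorem 4.2 bound the forward divergence by $(2c_1^2+64c_0+9)B=cB$. $\square$

### 4.2 Consequences for FG-VI

Now let $q$ be a factorized Gaussian. The results below do not require $q$ to be optimal, so they also apply when the optimizer stops early. As in Margossian and Saul (2023), let $\mathbf C$ be the correlation matrix of $p$, and let $\mathbf S$ be the diagonal shrinkage matrix with $S_{ii}=\Sigma_{ii}/\Psi_{ii}$. Let $D_{\rm full}\le D$ be the infimum of $\mathrm{KL}(g\|p)$ over all Gaussians $g$.

**Theorem 4.5 (The trade-off).** *For every log-concave target,*

$$0\le\Big[\tfrac12\log|\mathbf S|-\tfrac12\log|\mathbf C|^{-1}\Big]-\Big[\mathcal H(p)-\mathcal H(q)\Big]\le c\,D_{\rm full}. \tag{25}$$

*The shrinkage and delinkage terms differ by at most $\sqrt{2nD}+(1+c)D$. Furthermore,*

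$$\sum_i\big(1-S_{ii}^{1/2}\big)_+^2\le4D,\qquad\sum_i\big(1-S_{ii}^{-1/2}\big)_+\le2\|\mathbf C\|\sqrt D. \tag{26}$$

*Proof.* Since $|\Sigma|/|\Psi|=|\mathbf S||\mathbf C|$, eq. (5) shows that the middle expression in eq. (25) equals $J(p)$. Apply Theorem 4.2 to each Gaussian $g$. The second claim then follows from eq. (12).

For the first bound in eq. (26), rescale the axes so that $\Psi=\operatorname{diag}(a_i)$. Apply eq. (21) with $p$ and $q$ exchanged, and let $a_i\to(1-S_{ii}^{1/2})_+$. For the second bound, rescale so that $\Sigma_{ii}=a_i\le1$, which gives $\|\Sigma\|\le\|\mathbf C\|$. Apply eq. (21), and let $a_i$ tend to the indicator of $S_{ii}>1$. $\square$

The left inequality in eq. (25) is the maximum-entropy bound used by Margossian and Saul. The right inequality shows that its error is controlled by the best *full-covariance* fit, however poor the factorized fit may be. In particular, FG-VI underestimates the entropy whenever shrinkage exceeds delinkage by more than $cD_{\rm full}$.

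Eq. (26) treats the two kinds of variance error differently. Only $O(D)$ variances can be overestimated by a fixed factor. Underestimation of all $n$ variances by a fixed factor requires $\|\mathbf C\|^2D$ to be at least of order $n^2$.

For Gaussian targets, FG-VI returns $\Psi_{ii}=1/(\Sigma^{-1})_{ii}$ (Turner and Sahani, 2011). This formula also extends.

**Theorem 4.6 (Precision matching).** *For every log-concave target,*

$$\frac1n\sum_i\Big|\Psi_{ii}(\Sigma^{-1})_{ii}-1\Big|\le16\sqrt{\frac Dn}+\frac{55D^2}n.$$

*Proof.* The numbers $\Psi_{ii}(\Sigma^{-1})_{ii}-1$ are the diagonal entries of $\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}-I$. Their absolute sum is at most the trace norm $\sum_i|s_i^2-1|$.

For $s\le1$ we have $1-s^2\le2(1-s)$, and for $1\le s\le2$ we have $s^2-1\le6(1-1/s)$. By Proposition 4.1 and Cauchy–Schwarz, these two ranges contribute at most $16\sqrt{nD}$.

Now order $s_1\ge s_2\ge\cdots$, and suppose $s_j>2$. Consider the marginals on the first $j$ coordinates of eq. (6). The marginal of $q$ is Gaussian, so by eq. (5) its entropy exceeds that of the marginal of $p$ by at least $j\log s_j$. Eq. (13) then gives $F(s_j)\le D/j$.

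For $s\ge2$ we have $F(s)\ge0.3(s-1)$ and $s^2-1\le3(s-1)^2$. The indices with $s_j>2$ thus contribute at most $\frac{100}3D^2\sum_jj^{-2}\le55D^2$. $\square$

## 5 Examples and Counterexamples

**The low-rank term is needed.** Let $\Sigma=(1-\varepsilon)I+\varepsilon\mathbf1\mathbf1^\top$ with $\varepsilon\in(0,1)$ fixed, as in the Gaussian example of Margossian and Saul. The FG-VI solution has $n-1$ values $s_i^2=1+O(1/n)$ and one value $s_i^2=(1-\varepsilon)/(1+(n-2)\varepsilon)$. Thus $D=O(\log n)$, while $\mathrm{KL}(p\|q)$ has order $n$. Here a single direction accounts for the shrinkage of all $n$ variances.

**The rank must grow linearly with $D$.** Let $p$ consist of $k$ independent Gaussian pairs, each with unit variances and correlation $\varepsilon\in(0,1)$. FG-VI gives $\Psi=(1-\varepsilon^2)I$ and $D=-\frac k2\log(1-\varepsilon^2)$.

Suppose $\operatorname{rank}\Lambda\le k/2$. Then the kernel of $\Lambda$ meets the top eigenspace of $\Sigma$ in a subspace of dimension at least $k/2$. Projecting onto this subspace gives

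$$\mathrm{KL}\big(p\,\|\,\mathcal N(\nu,\Psi+\Lambda)\big)\ge\frac k4\,F\Big(\frac1{1-\varepsilon}\Big).$$

For any proposed constant $c'$, we can fix $\varepsilon$ near one so that this exceeds $c'D$ for every $k$. A forward divergence of at most $c'D$ then requires a rank above $k/2$, which is a fixed multiple of $D$.

**Eq. (1) has the optimal order.** Let $p$ be a product of $n$ densities $\frac12e^{-|z_i|}$, and let $q=\mathcal N(0,\frac\pi2I)$. Then $J(p)=\frac n2\log\frac\pi e$ and $D=n(\frac12-\log\frac\pi2)$. Their ratio exceeds $1.49$ for every $n$. In particular, eq. (1) is false with $c=1$.

**The threshold $\sqrt n$ in Theorem 4.6 is sharp.** Let $P$ be the orthogonal projection onto $\mathbf1^\perp$, and take

$$p(z)\propto\exp\Big(-\tfrac12z^\top Pz-\Big|\sum_iz_i\Big|\Big).$$

The variable $\mathbf1^\top z/\sqrt n$ has a Laplace distribution with variance $2/n$, so $(\Sigma^{-1})_{ii}=\frac32-\frac1n$. The FG-VI objective is strictly convex in the means and standard deviations. By symmetry its minimizer is $\mathcal N(0,\sigma^2I)$, where

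$$(n-1)\sigma^2+\sigma\sqrt{2n/\pi}=n.$$

Thus $\sigma\to1$, and $\Psi_{ii}(\Sigma^{-1})_{ii}\to\frac32$ for every $i$. Yet $D\le\mathrm{KL}(\mathcal N(0,I)\|p)\le\sqrt n$.

**Unimodality cannot replace log-concavity.** Let $p=(1-\eta)\mathcal N(0,I)+\eta\,\mathcal N(0,tI)$ with $\eta\in(0,1)$, and let $q=\mathcal N(0,I)$. Then $D\le-\log(1-\eta)$ for every $t$. On the other hand,

$$\Sigma=(1-\eta+\eta t)I,\qquad\mathcal H(p)\le\log2+\tfrac n2\log(2\pi e\,t^\eta).$$

As $t\to\infty$, every $s_i$ tends to zero and $J(p)$ tends to infinity.

## 6 Discussion

For log-concave targets, the divergence minimized by Gaussian VI controls, with no dependence on dimension, both the non-Gaussianity of the target and the number of directions in which the approximation must be widened. The shrinkage-delinkage trade-off consequently holds throughout this class, up to an error proportional to the best Gaussian fit. Theorem 4.4 also supports diagonal plus low-rank families. If FG-VI attains reverse divergence $D$, then the family of rank $\lfloor17D\rfloor$ contains a member with forward divergence $O(D)$.

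The results have limits. The constant $c$ is explicit in terms of the slicing constant, but it is large and we have not optimized it. The matrix $\Lambda$ is built from the moments of $p$, so Theorem 4.4 does not by itself give an algorithm. Finally, eq. (25) does not determine the sign of the entropy gap when shrinkage exceeds delinkage by less than $cD_{\rm full}$.

## Appendix

Appendix A removes the regularity assumption. Appendix B constructs the cutoffs used in Lemma 3.1.

### A Reduction to regular pairs

**Lemma A.1.** *For log-concave $p$ and $q$, there are regular pairs $(p_j,q_j)$ whose means, covariances and entropies converge to those of $(p,q)$, and such that*

$$\limsup_j\mathrm{KL}(q_j\|p_j)\le\mathrm{KL}(q\|p),\qquad\limsup_j\mathrm{KL}(p_j\|q_j)\le\mathrm{KL}(p\|q).$$

*Proof.* Convolve both densities with $\mathcal N(0,\eta I)$. The results $p_\eta,q_\eta$ are smooth, positive and log-concave. Neither divergence increases, and the first two moments converge as $\eta\to0$.

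Convolution gives $\mathcal H(p_\eta)\ge\mathcal H(p)$. Weak lower semicontinuity of $\mathrm{KL}(\cdot\,\|\,\mathcal N(0,I))$, together with convergence of second moments, gives $\limsup\mathcal H(p_\eta)\le\mathcal H(p)$. The same holds for $q$.

For fixed $\eta$, condition both densities on the centered ball of radius $R$. This produces a regular pair. As $R\to\infty$, the moments, the entropies and each finite divergence converge by dominated convergence. A diagonal sequence has the stated properties. $\square$

Along this sequence the negentropies and the ordered values $s_i$ also converge. Hence eqs. (12), (13) and (21), and the bound $|\sqrt{J(p)}-\sqrt{J(q)}|\le c_1\sqrt d$, pass to the limit.

### B Construction of the cutoffs

We use the cutoffs of Chen and Klartag (2026, Appendix A). Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Set $\chi_R=\eta(\varphi/R)$. Since $\varphi$ is convex and $e^{-\varphi}$ is integrable, its sublevel sets are compact. Thus $\chi_R$ has compact support, and $\chi_R\to1$ pointwise. The chain rule gives

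$$\mathcal L\chi_R=\frac1R\,\eta'(\varphi/R)\,\mathcal L\varphi+\frac1{R^2}\,\eta''(\varphi/R)\,\Gamma(\varphi).$$

The function $\mathcal L\varphi=n-\nabla V(\nabla\varphi)^\top\nabla\varphi$ is bounded, because $\nabla\varphi$ takes values in $K$. The first term is therefore uniformly $O(1/R)$.

For the second term, choose a bounded smooth function $\zeta$ that vanishes on $[3,\infty)$ and satisfies $-\zeta'\ge|\eta''|$. Then $\zeta(\varphi/R)$ has compact support, and integration by parts gives

$$\frac1R\,\mathbb E_\rho\big[|\eta''(\varphi/R)|\,\Gamma(\varphi)\big]\le-\frac1R\,\mathbb E_\rho\big[\zeta'(\varphi/R)\,\Gamma(\varphi)\big]=\mathbb E_\rho\big[\zeta(\varphi/R)\,\mathcal L\varphi\big]=O(1).$$

Hence $\mathbb E_\rho|\mathcal L\chi_R|=O(1/R)$, as required.
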